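# The optimal size of a valid prediction set after model selection

Claude

*Autonomous unpublished manuscript*

## Abstract

If some model in a given family yields a small prediction set on the hold-out data, how small can a set with guaranteed coverage be? We answer this question family by family, for response spaces of finite total size. Let $p_*(t)$ be the largest fraction of purely random labels that the family's sets of size at most $t$ can absorb while still appearing to have coverage $1-\alpha$. We construct a method with finite-sample coverage whose expected size is at most $1-\alpha/p_*(t)$ on every data set that the family covers at size $t$, up to a vanishing remainder that does not depend on the family. When the models always cover one common label, no valid method has a better guarantee. The upper bound needs no agreement among models, smoothness, or finite VC dimension. In the setting without features, we deduce a necessary and sufficient condition for asymptotically optimal size: a one-sided uniform law of large numbers under the single measure that defines size.

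## 1 Introduction

Conformal prediction turns any pretrained model into a prediction set with finite-sample coverage (Vovk et al., 2005). With many models available, one would like to report the smallest of these sets, but that choice overfits the hold-out data and loses coverage. Yang and Kuchibhotla (2025) restore coverage by splitting the data again. Liang, Zhu and Barber (2024) restore it by including a hypothesized test point in the selection step. Their method, ModSel-CP, essentially returns a union over the models that come close to winning.

These works leave open how much size the repair has to cost. The efficiency guarantee for ModSel-CP requires a small Rademacher complexity under the data distribution, and it requires all good models to make similar predictions. Guarantees for minimum volume sets typically require finite VC dimension. Such conditions are sufficient. They do not determine what is achievable for a particular family, or identify the families for which any method can succeed.

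There is one simple obstruction. Normalize the response space to have size one, and suppose that a fraction $p$ of the labels are uniformly random. A prediction set of size $s$ then fails with probability at least $p(1-s)$, so validity forces $s\ge1-\alpha/p$. A rich family can conceal this noise by fitting it. If sets of size $t$ can conceal a fraction $p_*(t)$, then seeing a well-fitting set of size $t$ cannot justify a size below

$$\Psi(t)=1-\frac{\alpha}{p_*(t)}.$$

We prove that this is the only obstruction.

**Main contributions.** We give a valid method, Decoy-CP, that attains $\Psi(t)$ up to a vanishing remainder on every data set and for every family (Theorem 4.2). A matching lower bound identifies $\Psi$ as the minimax size for each family whose models cover a common label (Theorem 4.3 and Corollary 4.4). This gives the leading constant of the excess size whenever that excess is large compared with $\sqrt{\log n/n}$, including for families whose complexity is proportional to $n$. For i.i.d. data without features, we characterize the families that permit asymptotically optimal size, with no common-label condition (Theorem 4.6).

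**Organization.** Section 2 sets up the problem, and Section 3 describes the method. Section 4 contains the optimality results and examples. Section 5 discusses related work. Proofs are in the appendices.

## 2 Problem formulation

### 2.1 Background and notation

Write $N=n+1$ and $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$. Fix $\alpha\in(0,1)$ with $\alpha N\ge1$. A method observes $Z_1,\dots,Z_n$ and $X_N$, may randomize, and returns a set $\widehat C\subseteq\mathcal Y$. It is *valid* if

$$\mathbb P\{Y_N\in\widehat C\}\ge1-\alpha\quad\text{whenever }Z_1,\dots,Z_N\text{ are exchangeable.}$$

Size is measured by a fixed probability measure $\nu$ on $\mathcal Y$, and we write $|A|=\nu(A)$. Examples are normalized cardinality in classification and normalized volume for a bounded response. The data need not have a density with respect to $\nu$.

We are given pretrained scores $S^\lambda\ge0$, indexed by a finite or countable set $\Lambda$. The *candidates* are their level sets,

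$$\mathcal C=\{C_q^\lambda:\lambda\in\Lambda,\ q\in[0,\infty]\},\qquad C_q^\lambda(x)=\{y:S^\lambda(x,y)\le q\}.$$

Any countable class of sets, together with $\mathcal Y$, arises in this way from scores with values in $\{0,1\}$. Throughout, $c$ denotes a universal constant that may change from line to line.

### 2.2 The optimality criterion

For a candidate $C$, define

$$\mathcal L(C)=\frac1N\sum_{i=1}^N|C(X_i)|,\qquad \operatorname{err}(C)=\frac1N\sum_{i=1}^N\mathbf 1\{Y_i\notin C(X_i)\}.$$

Let $\mathcal C_t=\{C\in\mathcal C:\mathcal L(C)\le t\}$. We consider only budgets $t\in[0,1]$ for which $\mathcal C_t$ is nonempty.

Let $\hat q(\lambda)$ be the $\lceil(1-\alpha)N\rceil$-th smallest of $S^\lambda(Z_1),\dots,S^\lambda(Z_n)$. The narrowest split conformal band has size

$$\widehat{\mathcal L}=\inf_{\lambda}\mathcal L\big(C^\lambda_{\hat q(\lambda)}\big).$$

This band is the uncorrected, and generally invalid, benchmark called YK-baseline by Liang et al. (2024).

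Every exchangeable law is a mixture of laws that present a fixed data set in uniformly random order, so it suffices to study these. Fix the $N$ feature values. Let $\mathbb E_{\mathbf y}$ denote expectation when they carry the labels $\mathbf y$ and the resulting pairs are randomly ordered. Our aim is to determine the minimax size and the minimax excess size,

$$\mathcal V(t)=\inf_{\widehat C\text{ valid}}\ \sup\Big\{\mathbb E_{\mathbf y}|\widehat C|:\ \mathbf y\text{ such that }\operatorname{err}(C)\le\alpha\text{ for some }C\in\mathcal C_t\Big\},$$

$$\mathcal E=\inf_{\widehat C\text{ valid}}\ \sup_{\mathbf y}\ \mathbb E_{\mathbf y}\big[|\widehat C|-\widehat{\mathcal L}\,\big].$$

Both quantities refer to the given family and the given features.

### 2.3 Existing methods

The methods YK-adjust and YK-split, derived from Yang and Kuchibhotla (2025), each return a single candidate. The first lowers $\alpha$ by about $\sqrt{\log(2|\Lambda|)/(2n)}$. The second selects and calibrates on separate samples.

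ModSel-CP treats each possible label $y$ separately. It sets every model's threshold to the $\lceil(1-\alpha)N\rceil$-th smallest score on $Z_1,\dots,Z_n,(X_N,y)$, and selects the model minimizing $\mathcal L$. It keeps $y$ if the selected set covers $y$. Section 4.3 shows that all three methods can be far from optimal.

## 3 Conformal prediction with decoy labels

Like ModSel-CP, our method takes a union over nearly optimal candidates. The difference is that candidates are rewarded for covering artificial labels as well as real ones.

### 3.1 The Decoy-CP method

*Decoys at rate $p$* are independent variables $B_l\sim\text{Bernoulli}(p)$ and $U_l\sim\nu$, for $l\le N$, drawn independently of the data. When $B_l=1$, the feature $X_l$ carries the decoy label $U_l$.

Choose an integer $1\le H\le N/2$ and put $T=N-H$. Let $\mathcal T$ be the grid $\{0,1/N,\dots,1\}$, with at most one further budget added if desired. A *rule* is a triple $e=(t,p,\beta)$ with $t\in\mathcal T$ and $p,\beta\in\{1/N,\dots,1\}$.

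For $j\le T$ and $i\ge j$, the rule predicts at $X_i$ from the first $j-1$ labels as follows. Draw decoys at rate $p$ and $\xi\sim\text{Unif}(0,1)$, and set

$$F_{j,i}(C)=\beta\sum_{l<j}\mathbf 1\{Y_l\notin C(X_l)\}+\sum_{l\ge j,\ l\ne i}B_l\mathbf 1\{U_l\notin C(X_l)\},$$

$$\Gamma^e_{j,i}=\bigcup\Big\{C(X_i):C\in\mathcal C_t,\ F_{j,i}(C)\le\min_{\mathcal C_t}F_{j,i}+\beta\xi\Big\}.\tag{1}$$

The minimum exists because $F_{j,i}$ takes finitely many values. We also include two constant rules, which return $\emptyset$ and $\mathcal Y$. Every evaluation of (1) uses fresh randomness.

The method has three steps.

1. **Evaluate the rules.** For every rule $e$, compute
$$\hat a_e=\frac1T\sum_{j\le T}\mathbf 1\{Y_j\notin\Gamma^e_{j,j}\},\qquad \hat s_e=\frac1T\sum_{j\le T}|\Gamma^e_{j,j}|.$$

2. **Select a mixture.** Choose a distribution $\hat\pi$ on the rules that minimizes $\sum_e\pi_e\hat s_e$ subject to $\sum_e\pi_e\hat a_e\le\alpha$. Break ties by a fixed convention. The rule $\mathcal Y$ is always feasible.

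3. **Calibrate.** Independently for each $T<i\le N$, draw $e\sim\hat\pi$, $j\sim\text{Unif}\{1,\dots,T\}$ and $\tau_i\sim\text{Unif}(0,1)$, and set $\Gamma_i=\Gamma^e_{j,i}$. Let $\hat q$ be the $\lceil(1-\alpha)H\rceil$-th smallest of the scores $\tau_i\mathbf 1\{Y_i\notin\Gamma_i\}$, $T<i\le n$, with $\hat q=\infty$ if there are too few scores. Return
$$\widehat C_{\rm Decoy}=\{y:\tau_N\mathbf 1\{y\notin\Gamma_N\}\le\hat q\}.$$

**Theorem 3.1 (Validity).** *For every family of models and every choice of $H$, Decoy-CP is valid.*

### 3.2 Implementation

With $K$ models, only the largest level set of each model within the budget matters in (1), or the union of those level sets if there is no largest one. The method therefore uses polynomially many operations in $N$ and $K$, apart from computing those level sets and the sizes of their unions. For an infinite family, it requires weighted empirical risk minimization over $\mathcal C_t$. It never needs to know the quantity $p_*(t)$ defined next.

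## 4 Minimax optimal size

### 4.1 Theoretical guarantees

**Definition 4.1 (Noise capacity).** With the features fixed and decoys drawn at rate $p$, let

$$M(t,p)=\frac1N\,\mathbb E\min_{C\in\mathcal C_t}\sum_{i=1}^NB_i\mathbf 1\{U_i\notin C(X_i)\}.$$

The *noise capacity* is $p_*(t)=\max\{p\in[0,1]:M(t,p)\le\alpha\}$. We set

$$\Psi(t)=1-\frac\alpha{p_*(t)},\qquad \Pi=\sup_t\{\Psi(t)-t\}.$$

Since $p_*(t)\ge\alpha$, we have $0\le\Psi(t)\le1-\alpha$. None of these quantities involves the real labels.

For the remainders, write $\varepsilon_m=\alpha^{-1}\sqrt{(\log N)/m}$.

**Theorem 4.2 (Upper bound).** *Fix any family and any data set. For every $t\in\mathcal T$ and every $C\in\mathcal C_t$,*

$$\mathbb E_{\mathbf y}|\widehat C_{\rm Decoy}|\le\Psi(t)+\frac HT\big(\Psi(t)-\mathcal L(C)\big)_++\frac{(\operatorname{err}(C)-\alpha)_+}{\alpha}+c\,\varepsilon_H.$$

For the converse, say that the family has a *common label* if, for each $x$, some $y^\circ(x)$ satisfies $S^\lambda(x,y^\circ(x))=0$ for all $\lambda$. This allows easy examples on which every model is correct. It holds for rescaled residuals $|y-f(x)|/\sigma_\lambda(x)$ with a common center, for upper prediction bounds on $[0,1]$, and for label sets that always include a base classifier's prediction. Any family acquires a common label if we adjoin a label of size zero that every model covers, and this does not change $\Psi$.

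**Theorem 4.3 (Lower bound).** *Suppose the family has a common label. For any features, any budget $t$ and any valid method, there are labels $\mathbf y$ such that:*

- *some $C\in\mathcal C_t$ has $\operatorname{err}(C)\le\alpha$;*
- *$\widehat{\mathcal L}\le t$ for every ordering of the data;*
- *$\mathbb E_{\mathbf y}|\widehat C|\ge\Psi(t)-c\,\varepsilon_N$.*

**Corollary 4.4 (The minimax size).** *For every family with a common label, all features and every budget $t$,*

$$\big|\mathcal V(t)-\Psi(t)\big|\le c\,\varepsilon_N^{2/3}.$$

*Moreover, for every $1\le H\le N/2$,*

$$\Pi-c\,\varepsilon_N\ \le\ \mathcal E\ \le\ \Pi+\frac HT\,\Pi_++c\,\varepsilon_H.$$

*In particular, $\mathcal E=(1+o(1))\Pi$ along any sequence of problems with $\Pi/\varepsilon_N\to\infty$.*

The lower bounds apply to all valid methods, including those that never split the data.

### 4.2 A closer look at the noise capacity

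We first compare the capacity with more familiar measures of complexity.

**Proposition 4.5.** *For decoys at rate $\alpha$, let*

$$W=\mathbb E\sup_{C\in\mathcal C}\frac1N\sum_{i=1}^N\big(B_i\mathbf 1\{U_i\in C(X_i)\}-\alpha|C(X_i)|\big).$$

*Then $\Pi\le W/\alpha$. If the candidates induce at most $G$ coverage patterns on any $N$ labeled points, then*

$$\Pi\le\sqrt{\frac{8\log G}{\alpha N}}.$$

One may take $G=K(N+1)$ for $K$ models, and $G=(N+1)^d$ for VC dimension $d$. However, $W$ can be small even when $G=2^N$, because it involves only labels drawn from $\nu$.

For i.i.d. data, Theorem 4.2 consequently gives

$$\mathbb E|\widehat C_{\rm Decoy}|\le\mathbb E|C(X)|+\frac{2\,\mathbb EW}{\alpha}+c\,\varepsilon_H$$

for every candidate with $\mathbb P\{Y\in C(X)\}\ge1-\alpha$. This holds even if the family badly overfits the real labels.

**A characterization of asymptotic optimality.** Now fix a family and suppose there are no features, so that the candidates are subsets of $\mathcal Y$. Let $\nu_m$ be the empirical measure of $m$ independent draws from $\nu$, and define

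$$b(t)=\lim_{m\to\infty}\mathbb E\sup_{C\in\mathcal C_t}\nu_m(C).$$

Let $\mathcal P_t$ consist of the distributions $P$ such that $P(C)\ge1-\alpha$ for some $C\in\mathcal C_t$. The next result uses a population benchmark and does not assume a common label.

**Theorem 4.6.** *Suppose there are no features and $\mathcal P_t$ is nonempty. Then*

$$\lim_{n\to\infty}\ \inf_{\widehat C}\ \sup_{P\in\mathcal P_t}\mathbb E_{P^n}|\widehat C|=\min\{b(t),1-\alpha\}.$$

*The infimum may be taken over valid methods, or over methods with coverage only under i.i.d. sampling.*

*Let $\operatorname{opt}(P)=\inf\{|C|:C\in\mathcal C,\ P(C)\ge1-\alpha\}$. There is a sequence of valid methods with*

$$\limsup_{n\to\infty}\ \sup_P\big\{\mathbb E_{P^n}|\widehat C|-\operatorname{opt}(P)\big\}\le0$$

*if and only if $b(t)\le t$ for every budget $t<1-\alpha$.*

Thus a guarantee over all distributions is equivalent to a one-sided uniform law of large numbers for the single distribution $\nu$. For example, convex polytopes with rational vertices in $[0,1]^d$, $d\ge2$, have infinite VC dimension, yet they satisfy the condition under Lebesgue measure (Ranga Rao, 1962). Finite unions of rational intervals have $b(t)=1$ for every $t>0$, so for them only the trivial size $1-\alpha$ can be guaranteed.

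**Exponentially many models.** The formula remains informative when selection bias does not vanish. Let $\operatorname{kl}$ denote the relative entropy between Bernoulli distributions.

**Proposition 4.7.** *Fix $\alpha$ and $0<t<1-\alpha$, and suppose that $(\log K)/N\to\kappa\in(0,\infty)$. Every sequence of families of $K$ models satisfies*

$$\limsup_{N\to\infty}\Psi(t)\le\max\big\{\sigma\in[t,1-\alpha]:\ \alpha\operatorname{kl}(\sigma\,\|\,t)\le\kappa(1-\sigma)\big\}.$$

*For some sequence of families with a common label, $\Psi(t)$ converges to the right-hand side.*

As $\kappa\to0$, the excess over $t$ is asymptotic to $(1-t)\sqrt{2t\kappa/\alpha}$. At $\alpha=t=0.1$ and $\kappa=0.02$, the optimal size is about $0.29$, whereas the correction used by YK-adjust consumes the whole error budget.

### 4.3 Comparison with existing methods

**Proposition 4.8.** *Let $\mathcal Y=[0,1]$ with Lebesgue measure, and suppose there are no features.*

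*(a) For every $K$, there are $K$ models and a data set on which $\widehat{\mathcal L}\le1/K$, while ModSel-CP has size at least $1-\alpha$, for every ordering.*

*(b) There is a family with $\Pi=0$ for which every valid method that returns a single candidate has worst-case excess size at least $1-\alpha$.*

In both cases, with $K$ and $\alpha$ fixed and $H=\lfloor N/2\rfloor$, the excess size of Decoy-CP is at most $O(\sqrt{\log N/N})$.

## 5 Discussion and related work

### 5.1 Related literature

**Selection among conformal predictors.** The question, the benchmark $\widehat{\mathcal L}$, and the union over competing models come from Liang et al. (2024), who build on Yang and Kuchibhotla (2025). Later work studies stable pointwise selection (Hegazy et al., 2025), allocation of the error budget across models (Xu et al., 2025), and localized selection (Wang and Wang, 2026). Tibshirani et al. (2026) identify the optimal conformal predictor for a specified distribution by treating size as a testing problem. We use the same interpretation of size, as the probability of accepting a reference label.

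**Minimum volume sets.** Scott and Nowak (2006) and Gao et al. (2025a) prove guarantees through uniform convergence under the data distribution. The latter also prove an impossibility result for unrestricted classes. Srinivas (2025) treats intervals for arbitrary and exchangeable sequences. Gao et al. (2025b) observe that finite VC dimension is unnecessary when volume may be approximated. We are not aware of an earlier necessary and sufficient condition like Theorem 4.6, or of a minimax formula for an individual family like Corollary 4.4.

**Artificial data.** Lemma B.2 adapts the random playout argument of online learning (Cover, 1965; Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012). Step 1 of our method is progressive validation (Blum et al., 1999). Samples from a reference measure are used in anomaly detection (Steinwart et al., 2005) and in smoothed online learning (Block et al., 2022; Haghtalab et al., 2022). The latter work assumes that the data have a bounded density with respect to that measure, which we do not. Fitting random labels is a familiar diagnostic of capacity (Zhang et al., 2017).

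### 5.2 Conclusions and future directions

For a family with a common label, the worst-case cost of valid prediction after selection is determined by how much noise the family can fit.

The results have several limits. They require a finite size measure, and their remainders are additive, so they do not give sharp constants for very small families. Without a common label, Theorem 4.2 still holds but need not be tight. Finally, Decoy-CP is randomized and its size guarantee holds in expectation. We have not evaluated it empirically, and a simpler method with the same guarantee would be useful.

## Appendix A. Proof for Section 3

**Proof of Theorem 3.1.** The classes $\mathcal C_t$ depend symmetrically on the features, and the decoys are i.i.d. across indices. Hence the conditional law of $\hat\pi$ given the data is unchanged when the last $H$ data points are permuted. Step 3 applies the same randomized construction to each of those points. The scores $\tau_i\mathbf 1\{Y_i\notin\Gamma_i\}$, $T<i\le N$, are therefore exchangeable.

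Coverage fails only if the last score strictly exceeds at least $\lceil(1-\alpha)H\rceil$ of the others. At most $\lfloor\alpha H\rfloor$ of the $H$ scores can have this property, so the failure probability is at most $\alpha$. ∎

## Appendix B. Proofs for Section 4.1

We use the standard Hoeffding–Azuma, bounded differences and maximal inequalities (Boucheron et al., 2013). We also use Theorem 4 of Hoeffding (1963): the expectation of a continuous convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement.

### B.1 Preliminaries

**Lemma B.1.** *The function $M(t,\cdot)$ is continuous, $M(t,p)\le p$, and $M(t,p)/p$ is nondecreasing in $p$. Consequently $p_*(t)\ge\alpha$ and $M(t,p_*(t))\le\alpha$. If $p_*(t)<1$, then $M(t,p)\ge\alpha$ for all $p\ge p_*(t)$.*

*Proof.* The function is a polynomial in $p$, and the expected number of decoys is $pN$. For $p'<p$, obtain decoys at rate $p'$ by keeping each decoy at rate $p$ with probability $p'/p$. Evaluating the minimizer for rate $p$ on the retained decoys gives $M(t,p')\le(p'/p)M(t,p)$. The remaining claims follow. ∎

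### B.2 An inequality for each rule

Let $a_e$ and $s_e$ be the expectations of $\hat a_e$ and $\hat s_e$ given the ordered data. For a mixture $\pi$, write $a_\pi=\sum_e\pi_ea_e$, and similarly for the other averages. Let $\operatorname{err}_T(C)$ be the error of $C$ on the first $T$ points, and let $\mathcal L_H(C)$ be its average size on the last $H$ points.

**Lemma B.2.** *For every ordered data set, every rule $e=(t,p,\beta)$ and every $C\in\mathcal C_t$,*

$$\beta a_e+ps_e\le\beta\operatorname{err}_T(C)+\frac NT\big(p-M(t,p)\big)-\frac HT\,p\,\mathcal L_H(C).\tag{2}$$

*Proof.* All expectations in this proof are over the decoys and $\xi$. For $0\le j\le T$, define

$$G_j=\mathbb E\min_{C'\in\mathcal C_t}\Big[\beta\sum_{l\le j}\mathbf 1\{Y_l\notin C'(X_l)\}+\sum_{l>j}B_l\mathbf 1\{U_l\notin C'(X_l)\}\Big].$$

Then $G_0=NM(t,p)$. Choosing $C'=C$ gives

$$G_T\le\beta T\operatorname{err}_T(C)+pH\big(1-\mathcal L_H(C)\big).$$

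Fix $j\ge1$, write $F=F_{j,j}$, and let

$$g(y)=\min\{F(C'):C'\in\mathcal C_t,\ y\in C'(X_j)\}-\min_{\mathcal C_t}F,$$

with $g(y)=\infty$ if no candidate in $\mathcal C_t$ covers $y$. For every $w>0$,

$$\min_{C'\in\mathcal C_t}\big[F(C')+w\mathbf 1\{y\notin C'(X_j)\}\big]=\min F+\min\{w,g(y)\}.\tag{3}$$

Indeed, the best candidate covering $y$ has value $\min F+g(y)$. Every candidate missing $y$ has value at least $\min F+w$, and this value is attained if $g(y)>0$.

By (1), $y\notin\Gamma^e_{j,j}$ exactly when $g(y)>\beta\xi$. Thus

$$\psi_j(y):=\mathbb P\{y\notin\Gamma^e_{j,j}\}=\mathbb E\min\{1,g(y)/\beta\}.$$

Applying (3) with $w=\beta$ and $y=Y_j$ gives

$$G_j=\mathbb E\min F+\beta\psi_j(Y_j).$$

The pair $(B_j,U_j)$ is independent of $F$. Applying (3) with $w=1$ and $y=U_j$, and using $\beta\le1$, gives

$$G_{j-1}=\mathbb E\min F+p\int\mathbb E\min\{1,g(u)\}\,d\nu(u)\le\mathbb E\min F+p\int\psi_j\,d\nu.$$

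Since $\int\psi_j\,d\nu=1-\mathbb E|\Gamma^e_{j,j}|$, we obtain

$$\beta\psi_j(Y_j)-p\big(1-\mathbb E|\Gamma^e_{j,j}|\big)\le G_j-G_{j-1}.$$

Sum over $j\le T$, divide by $T$, and substitute the expressions for $G_0$ and $G_T$. Using $N=T+H$ gives (2). ∎

### B.3 Controlling error and size together

Each rule controls one weighted sum of error and size. Varying $\beta$ lets us control both.

**Lemma B.3.** *Fix an ordered data set, $t\in\mathcal T$ and $C\in\mathcal C_t$. Put $\tilde\alpha=\max\{\alpha,\operatorname{err}_T(C)\}$. Some mixture $\pi$ satisfies*

$$a_\pi\le\tilde\alpha,\qquad s_\pi\le\Psi(t)+\frac HT\big(\Psi(t)-\mathcal L_H(C)\big)_++\frac3{\alpha N}.$$

*Proof.* If $p_*(t)=1$, mix $\emptyset$ and $\mathcal Y$ with weights $\alpha$ and $1-\alpha$.

Otherwise, let $p=\lceil Np_*(t)\rceil/N$ and $\sigma=1-\alpha/p$. Lemma B.1 gives

$$p\ge\alpha,\qquad p-M(t,p)\le p\sigma,\qquad \sigma\le\Psi(t)+\frac1{\alpha N}.$$

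Set $A=\sigma+(H/T)(\sigma-\mathcal L_H(C))_+$. By (2), every rule $e=(t,p,\beta)$ satisfies

$$s_e\le A+\frac\beta p(\tilde\alpha-a_e).\tag{4}$$

The constant rule $\mathcal Y$ has $(a,s)=(0,1)$. It also satisfies (4) with $\beta=1$, because $1=\sigma+\alpha/p$.

List the rule $\mathcal Y$ first, followed by the rules $(t,p,\beta)$ with $\beta=1,1-1/N,\dots,1/N$. If the last rule has $a_e\le\tilde\alpha$, use it alone. Then (4) gives $s_e\le A+1/(\alpha N)$.

Otherwise, two consecutive rules satisfy $a_e\le\tilde\alpha<a_{e'}$. Choose weights $\theta$ and $1-\theta$ so that their mixture has error exactly $\tilde\alpha$. Averaging (4) gives

$$s_\pi\le A+\frac{\beta_e-\beta_{e'}}p\,\theta(\tilde\alpha-a_e)\le A+\frac1{\alpha N}.$$

In both cases, the claim follows from the bound on $\sigma$ and $H\le T$. ∎

### B.4 Passing to the last $H$ points

Now fix the unordered data set and order it uniformly at random. Let $\bar a_e$ and $\bar s_e$ be the averages, over $j\le T$ and $i>T$, of

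$$\mathbb P\{Y_i\notin\Gamma^e_{j,i}\mid\text{ordered data}\}\quad\text{and}\quad\mathbb E\big[|\Gamma^e_{j,i}|\mid\text{ordered data}\big].$$

Define

$$D=\max_e\max\big\{|\hat a_e-a_e|,\ |a_e-\bar a_e|,\ |\hat s_e-s_e|,\ |s_e-\bar s_e|\big\}.$$

**Lemma B.4.** $\mathbb ED\le c\sqrt{(\log N)/H}$.

*Proof.* Fix $e$. Since the decoys are i.i.d., the conditional error probability of $\Gamma^e_{j,i}$ equals $f_j(Z_i)$ for every $i\ge j$. Here $f_j$ takes values in $[0,1]$ and depends only on the unordered data set and $Z_1,\dots,Z_{j-1}$. Let $\mu_j$ be the average of $f_j$ over $Z_j,\dots,Z_N$, which is determined by the same information. Put $\mu=T^{-1}\sum_{j\le T}\mu_j$.

Each of the following differences is centered and sub-Gaussian with variance proxy at most $1/(4H)$.

- Given the ordered data, $\hat a_e-a_e$ is an average of $T\ge H$ independent centered variables, each with range of length one.
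- The difference $a_e-\mu$ is an average of the $T$ martingale differences $f_j(Z_j)-\mu_j$.
- Given the first $j-1$ points, the last $H$ are sampled without replacement from those remaining. Hoeffding's comparison gives the claimed bound for $H^{-1}\sum_{i>T}f_j(Z_i)-\mu_j$. Jensen's inequality for the exponential gives it for the average over $j$, which is $\bar a_e-\mu$.

The same argument applies to sizes. There are at most $(N+2)N^2+2$ rules, so the sub-Gaussian maximal inequality completes the proof. ∎

### B.5 Proof of Theorem 4.2

**Step 1: the selected mixture.** The mixture $\pi$ from Lemma B.3 has $\hat a_\pi\le\tilde\alpha+D$. Mix it with the rule $\mathcal Y$, giving that rule the weight

$$1-\frac{\alpha}{\tilde\alpha+D}\le\frac{\tilde\alpha-\alpha+D}{\alpha}.$$

The result is feasible in Step 2 of the method. By optimality and feasibility of $\hat\pi$,

$$\bar s_{\hat\pi}\le s_\pi+3D+\frac{\tilde\alpha-\alpha+D}\alpha,\qquad \bar a_{\hat\pi}\le\alpha+2D.\tag{5}$$

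The candidate $C$ does not depend on the ordering. The variance bound for sampling without replacement therefore gives

$$\mathbb E(\tilde\alpha-\alpha)\le(\operatorname{err}(C)-\alpha)_++\frac1{2\sqrt T},\qquad \mathbb E|\mathcal L_H(C)-\mathcal L(C)|\le\frac1{2\sqrt H}.$$

The symmetry used in Appendix A gives $\mathbb E|\Gamma_N|=\mathbb E\bar s_{\hat\pi}$. Hence (5) and Lemmas B.3 and B.4 prove the asserted bound with $\Gamma_N$ in place of $\widehat C_{\rm Decoy}$.

**Step 2: the cost of calibration.** The output equals $\Gamma_N$ unless $\tau_N\le\hat q$. It remains to show that $\mathbb P\{\tau_N\le\hat q\}\le c\,\varepsilon_H$.

If $\alpha H<1$, then $\varepsilon_H\ge\sqrt{\log2}$ and there is nothing to prove. Otherwise, let $r=\lfloor\alpha H\rfloor\ge\alpha H/2$. The threshold $\hat q$ is the $r$-th largest of the $H-1$ calibration scores.

Let $R$ count the indices $T<i\le n$ with $Y_i\notin\Gamma_i$. Given $R$, the number of calibration scores exceeding $\tau_N$ is uniform on $\{0,\dots,R\}$. Thus

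$$\mathbb P\{\tau_N\le\hat q\mid R\}=\frac{(R+1-r)_+}{R+1}\le\frac{2(R+2-\alpha H)_+}{\alpha H}.$$

Let $R'\ge R$ count the misses among all of the last $H$ points. Given the ordered data and Step 1 of the method, $R'$ is a sum of independent Bernoulli variables with total mean $H\bar a_{\hat\pi}$. By (5),

$$\mathbb E(R+2-\alpha H)_+\le\tfrac12\sqrt H+2H\,\mathbb ED+2.$$

Lemma B.4 now gives the required bound. ∎

### B.6 Proof of Theorem 4.3

Put

$$\zeta=\frac{\sqrt{N\log N/2}+2}{\alpha N}\le c\,\varepsilon_N.$$

If $\zeta>1/2$, give every point its common label. The first two assertions then hold, and the third is trivial.

Otherwise, draw decoys at rate $p=(1-\zeta)p_*(t)$. Set $Y_i=U_i$ when $B_i=1$, and $Y_i=y^\circ(X_i)$ when $B_i=0$. Then order the pairs uniformly at random. The resulting law is exchangeable. Given the ordering and all other labels, the law of the test label dominates $p\nu$. Validity therefore implies $\alpha\ge p(1-\mathbb E|\widehat C|)$, and so

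$$\mathbb E|\widehat C|\ge1-\frac\alpha p\ge\Psi(t)-2\zeta.\tag{6}$$

Let $Q$ be the smallest number of points missed by a candidate in $\mathcal C_t$. Only decoys can be missed, so Lemma B.1 gives

$$\mathbb EQ=NM(t,p)\le(1-\zeta)\alpha N=\alpha N-2-\sqrt{N\log N/2}.$$

Changing one pair $(B_i,U_i)$ changes $Q$ by at most one. The bounded differences inequality gives $\mathbb P\{Q>\alpha N-2\}\le1/N$. Since sizes are at most one, (6) implies that some realization $\mathbf y$ satisfies both

$$Q\le\alpha N-2\quad\text{and}\quad\mathbb E_{\mathbf y}|\widehat C|\ge\Psi(t)-2\zeta-\frac1N.$$

For this realization, let $C^\lambda_q\in\mathcal C_t$ attain $Q$. Whichever point is held out, this candidate covers at least $(1-\alpha)N+1$ of the others. Hence $\hat q(\lambda)\le q$ and $\widehat{\mathcal L}\le t$. ∎

### B.7 Proof of Corollary 4.4

The statement about $\mathcal V(t)$ is trivial when $\varepsilon_N$ exceeds a small universal constant. Otherwise, its lower bound follows from Theorem 4.3. For its upper bound, add $t$ to the grid and apply Theorem 4.2 with $H=\lceil N\varepsilon_N^{2/3}\rceil\le N/2$.

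The lower bound on $\mathcal E$ follows from Theorem 4.3 by taking the supremum over $t$. For the upper bound, let

$$v=\inf\{\mathcal L(C):\operatorname{err}(C)\le\alpha\}.$$

Every split conformal band has error at most $\alpha$ on the $N$ points, so $v\le\widehat{\mathcal L}$ for every ordering. Choose $C$ with $\operatorname{err}(C)\le\alpha$ and $\mathcal L(C)\le v+1/N$, and put $t=\lceil N\mathcal L(C)\rceil/N$. Then $\Psi(t)\le\mathcal L(C)+\Pi+1/N$, and Theorem 4.2 gives the bound.

Finally, if $\Pi/\varepsilon_N\to\infty$, let $H/N\to0$ slowly enough that $\varepsilon_H=o(\Pi)$. ∎

## Appendix C. Proofs for Sections 4.2 and 4.3

### C.1 Proof of Proposition 4.5

The definition of $W$ gives $M(t,\alpha)\ge\alpha(1-t)-W$. By Lemma B.1,

$$\frac\alpha{p_*(t)}\ge\frac{M(t,p_*(t))}{p_*(t)}\ge\frac{M(t,\alpha)}\alpha\ge1-t-\frac W\alpha.$$

Thus $\Pi\le W/\alpha$. Symmetrization and the maximal inequality for $G$ patterns give

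$$W\le\frac2N\,\mathbb E\sqrt{2(\log G)\textstyle\sum_iB_i}\le\sqrt{\frac{8\alpha\log G}N}.\qquad∎$$

### C.2 Proof of Theorem 4.6

Write $b_m=\mathbb E\sup_{C\in\mathcal C_t}\nu_m(C)$. The measure $\nu_{m+1}$ is the average of its leave-one-out versions, so $b_m$ is nonincreasing. Hence the limit $b=b(t)$ exists.

**Upper bound.** With $m\sim\text{Binomial}(N,p)$,

$$M(t,p)=\frac{\mathbb E[m(1-b_m)]}N\longrightarrow p(1-b).$$

If $b<1-\alpha$, every $p\in(\alpha/(1-b),1]$ therefore exceeds $p_*(t)$ for large $N$. Since $\Psi(t)\le1-\alpha$ always holds,

$$\limsup_{N\to\infty}\Psi(t)\le\min\{b,1-\alpha\}.\tag{7}$$

If $P(C)\ge1-\alpha$, then $\mathbb E(\operatorname{err}(C)-\alpha)_+\le1/(2\sqrt N)$. Apply Theorem 4.2 conditionally on the unordered data, with $t\in\mathcal T$ and $H=\lfloor\sqrt N\rfloor$. This proves the upper bound uniformly over $\mathcal P_t$.

**Lower bound.** Fix $n$ and a method with coverage under i.i.d. sampling, and write $s(P)=\mathbb E_{P^n}|\widehat C|$. We may assume $b>0$. Fix $0<\sigma<\min\{b,1-\alpha\}$ and put $p=\alpha/(1-\sigma)<1$. For any $z$, coverage under

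$$P_z=(1-p)\delta_z+p\nu$$

implies $s(P_z)\ge\sigma$.

Draw $U_0,\dots,U_m$ independently from $\nu$. Call an index $i$ *good* if some $C\in\mathcal C_t$ contains $U_i$ and at least $\sigma m$ of the other points. The largest number of points covered by a candidate in $\mathcal C_t$ has mean at least $b(m+1)$. By bounded differences, it is at least $\sigma m+1$ with probability tending to one. On that event, at least $\sigma m+1$ indices are good. Exchangeability gives

$$\liminf_{m\to\infty}\mathbb P\{0\text{ is good}\}\ge\sigma.$$

Let $\nu_m$ be the empirical measure of $U_1,\dots,U_m$, and set $P'=(1-p)\delta_{U_0}+p\nu_m$. If $0$ is good, some $C\in\mathcal C_t$ has $P'(C)\ge1-p+p\sigma=1-\alpha$, so $P'\in\mathcal P_t$.

Condition on $U_0$. In $n$ draws from $P'$, the probability of using one of the indices $1,\dots,m$ twice is at most $n^2/m$. Hence the conditional mean of $s(P')$ is within $n^2/m$ of $s(P_{U_0})$. Changing one of $U_1,\dots,U_m$ changes $s(P')$ by at most $n/m$, so its conditional variance is at most $n^2/m$. Thus $s(P')-s(P_{U_0})\to0$ in probability as $m\to\infty$.

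For every $\eta>0$, some realization therefore has both $P'\in\mathcal P_t$ and $s(P')\ge\sigma-\eta$. Letting $\eta\downarrow0$ and $\sigma\uparrow\min\{b,1-\alpha\}$ proves the lower bound for every $n$.

**The equivalence.** If $b(t)>t$ for some $t<1-\alpha$, the lower bound forces worst-case excess size at least $\min\{b(t),1-\alpha\}-t>0$.

Conversely, suppose $b(t)\le t$ for every budget $t<1-\alpha$. By (7), $\limsup_N\Psi(t)\le t$ for every budget. Since $\Psi$ is nondecreasing, rounding $t$ up to an arbitrarily fine fixed grid shows that $\limsup_N\Pi\le0$.

For any $P$ and any candidate with $P(C)\ge1-\alpha$, apply Theorem 4.2 with $t=\lceil N|C|\rceil/N$ and $H=\lfloor\sqrt N\rfloor$. It gives

$$\mathbb E_{P^n}|\widehat C_{\rm Decoy}|\le|C|+2\Pi_++o(1),$$

uniformly in $P$ and $C$. Take the infimum over $C$. ∎

### C.3 Proof of Proposition 4.7

Let $\sigma_*$ denote the stated maximum. The function $\operatorname{kl}(\sigma\|t)/(1-\sigma)$ is strictly increasing on $[t,1)$. For $\sigma\in(t,1-\alpha)$, put $p=\alpha/(1-\sigma)$ and let $m$ be the number of decoys at rate $p$. Then $m/N\to p$ in probability.

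Suppose $\sigma>\sigma_*$. Choose $\sigma'\in(t,\sigma)$ with $p\operatorname{kl}(\sigma'\|t)>\kappa$. For each model, the union of its candidates in $\mathcal C_t$ has average size at most $t$. Given $m$, the decoy positions are sampled without replacement. By Hoeffding's comparison, the number of decoys covered by this union has moment generating function at most $(1-t+te^u)^m$ for $u\ge0$.

The conditional probability that some model covers at least $\sigma'm$ decoys is therefore at most $K\exp\{-m\operatorname{kl}(\sigma'\|t)\}$, which tends to zero in probability. Hence

$$\liminf M(t,p)\ge p(1-\sigma')>\alpha,$$

and eventually $\Psi(t)\le\sigma$.

For attainment, take $\mathcal Y=\{0,1\}^K$, $\nu=\text{Bernoulli}(t)^{\otimes K}$ and $S^\lambda(y)=1-y_\lambda$. The all-ones vector is a common label. Given $m$, the $K$ candidates in $\mathcal C_t$ cover independent $\text{Binomial}(m,t)$ numbers of decoys.

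For $\sigma<\sigma_*$, choose $\sigma'\in(\sigma,1)$ with $p\operatorname{kl}(\sigma'\|t)<\kappa$. Each count is at least $\sigma'm$ with probability $\exp\{-m\operatorname{kl}(\sigma'\|t)+o(m)\}$, so some count is this large with probability tending to one. Hence

$$\limsup M(t,p)\le p(1-\sigma')<\alpha,$$

and eventually $\Psi(t)\ge\sigma$. ∎

### C.4 Proof of Proposition 4.8

(a) Let the data consist of distinct points $y_1,\dots,y_N$, and set $S^\lambda(y_i)=i/N$ for every $\lambda\in\{1,\dots,K\}$. At all other points, define

$$S^\lambda(y)=\begin{cases}Ky-\lambda+1,&y\in\big((\lambda-1)/K,\ \lambda/K\big],\\2,&\text{otherwise.}\end{cases}$$

Then $|C^\lambda_q|=q/K$ for $q\le1$. All models have the same split conformal threshold $q_0\in[1-\alpha,1]$, so $\widehat{\mathcal L}=q_0/K$.

Consider a label $y$ outside the data with $S^\lambda(y)<q_0$. Adding it lowers the threshold of model $\lambda$ strictly below $q_0$, to a value that still covers $y$. Every other model keeps the threshold $q_0$. Model $\lambda$ is therefore the unique minimizer, and ModSel-CP keeps $y$. Over all $\lambda$, these labels have total size $q_0\ge1-\alpha$.

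(b) Let the candidates be $\mathcal Y$ and all sets of at most $N$ rational numbers in $[0,1]$. Decoys are irrational almost surely, so $\Psi(t)=0$ for $t<1$, and $\Pi=0$.

Draw the labels independently and uniformly from a set of $R$ rationals. Then $\widehat{\mathcal L}=0$, while any candidate other than $\mathcal Y$ covers the test label with probability at most $N/R$. A valid method that returns a single candidate must return $\mathcal Y$ with probability at least $1-\alpha-N/R$. Let $R\to\infty$. ∎
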